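# Sharp bounds on matrix powers from the numerical radius, the pseudospectral radius and the dimension

Claude

*Autonomous unpublished manuscript*

The numerical radius $r(A)$ and the $\epsilon$-pseudospectral radius $\rho_\epsilon(A)$ both limit the transient growth of the system $x_{k+1}=Ax_k$. The classical bound $\|A^k\|\le 2r(A)^k$ is attained nontrivially only by matrices of order greater than $k$. We ask what the two radii guarantee once the number of steps exceeds the dimension. For every $n\times n$ matrix and every $k\ge n$ we prove that $\|A^k\|\le 2^{n/k}r(A)^k$ in the 2-norm. More generally, $\|A^k\|\le c\,(\rho_\epsilon(A)-\epsilon)^k$, where $c$ is an explicit function of $\rho_\epsilon(A)/\epsilon$ and $n/k$. The dimension may be replaced by the rank. For any fixed bound on $\rho_\epsilon(A)/\epsilon$, and for the numerical radius, the constants are asymptotically optimal as $k\to\infty$, at every ratio $n/k\le1$.

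*Keywords:* numerical radius; $\epsilon$-pseudospectral radius; power inequality; transient growth; $\rho$-contraction; rank-one perturbation; trace inequality.

## 1. Introduction

The finite-time behaviour of the discrete-time system $x_k=Ax_{k-1}$, with $A\in\mathbb C^{n\times n}$, is governed by the norms $\|A^k\|$. For non-normal $A$ these can be far larger than the spectral radius $\rho(A)$ suggests. Two more informative quantities are the numerical radius and the $\epsilon$-pseudospectral radius,
$$r(A)=\max_{\|x\|=1}|x^*Ax|,\qquad \rho_\epsilon(A)=\max\{|z|:\sigma_{\min}(A-zI)\le\epsilon\}.$$
Mengi & Overton (2005) gave globally convergent algorithms for both, motivated by their use in estimating powers. We ask how large $\|A^k\|$ can be, given the output of either algorithm and the size of $A$.

For the numerical radius, the standard estimate comes from Berger's power inequality (see Pearcy, 1966):
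$$\|A^k\|\le 2\,r(A)^k. \tag{1.1}$$
Equality for $A\ne0$ requires a particular weighted shift of order $k+1$ as a direct summand (Crabb, 1971; Hnětynková & Tichý, 2018). It is therefore impossible when $k\ge n$, but this fact gives no indication of how much smaller the constant becomes.

Two kinds of estimate are available for a single pseudospectral radius. The condition $\rho_\epsilon(T)\le1+\epsilon$ is a form of the resolvent criterion for the dilation class $C_{2+1/\epsilon}$ of Sz.-Nagy & Foiaş (1970, Section I.11). After scaling, it gives
$$\|A^k\|\le\Big(1+\frac{\rho_\epsilon(A)}\epsilon\Big)(\rho_\epsilon(A)-\epsilon)^k; \tag{1.2}$$
see also Okubo & Ando (1975) and Caldwell *et al.* (2018). The sharp dimension-free functional calculus bounds for these classes (see Hartz & de Vries, 2026) do not improve (1.2). The dimension enters in the argument of LeVeque & Trefethen (1984) and Spijker (1991), which gives
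$$\|A^k\|\le\frac n{k+1}\,\frac{\rho_\epsilon(A)}\epsilon\,\rho_\epsilon(A)^k. \tag{1.3}$$
However, (1.3) has a worse exponential rate than (1.2).

Our answer is expressed through the function
$$c(s,t)=\exp\left(\frac2\pi\int_0^{\pi/2}\arctan(s\tan t\omega)\,\cot\omega\,d\omega\right),\qquad s\ge1,\quad 0\le t\le1. \tag{1.4}$$
It is continuous, and nondecreasing in each variable. The classical integral $\int_0^{\pi/2}\arctan(b\tan\omega)\cot\omega\,d\omega=\frac\pi2\log(1+b)$ and the inequality $\tan t\omega\le t\tan\omega$ show that
$$c(1,t)=2^t,\qquad c(s,1)=1+s,\qquad c(s,t)\le1+st. \tag{1.5}$$

In Section 2 we prove that, with $t=\min\{1,\operatorname{rank}(A)/k\}$,
$$\|A^k\|\le2^t\,r(A)^k\qquad\text{and}\qquad\|A^k\|\le c\Big(\frac{\rho_\epsilon(A)}\epsilon,t\Big)(\rho_\epsilon(A)-\epsilon)^k. \tag{1.6}$$
For $t=1$ these are (1.1) and (1.2). For $t<1$, the second bound combines the rate in (1.2) with a dimension factor like that in (1.3). The first says, for example, that a matrix with $r(A)\le1$ satisfies $\|A^k\|\le\sqrt2$ for $k\ge2n$ and $\|A^k\|<1.072$ for $k\ge10n$.

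In Section 3 we show that neither $2^t$ nor $c(s,t)$ can be replaced by a smaller continuous function. This optimality is asymptotic in $k$; we do not determine the exact maximum for each pair $(n,k)$. Section 4 gives a consequence for continuous-time systems. We are not aware of earlier versions of (1.6) with $t<1$.

*Notation.* Throughout, $\|\cdot\|$ is the 2-norm and $\sigma_1\ge\sigma_2\ge\cdots$ are singular values, padded with zeros where necessary. Inequalities between Hermitian matrices refer to the semidefinite order. We write $a+S$ for $aI+S$. For $Y,G\ge0$, $\operatorname{tr}F(YG)$ means $\operatorname{tr}F(Y^{1/2}GY^{1/2})$. A vector $x$ is cyclic for $S$ if the vectors $S^jx$ span the space.

## 2. Upper bounds on the powers

The number $y^*A^kx$ fills the antidiagonal of the $k\times k$ Hankel matrix $(y^*A^{i+j+1}x)_{i,j=0}^{k-1}$, whose rank is at most that of $A$. It therefore suffices to bound the sum of the leading singular values of this matrix. Hankel ranks are also used to estimate powers by Nguyen-Cung & Nguyen (2026). To obtain the optimal constant, we construct a convex trace functional that increases by at most a fixed amount whenever an orbit is extended by one step.

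### 2.1 *A matrix inequality for both radii*

Fix $s\ge1$. For $|z|=1$ define
$$R_T(z)=(s+1)I+(s-1)T^*T-s(\bar zT+zT^*).$$
When $s=1$, this matrix is positive definite for all $z$ exactly when $r(T)<1$. When $s>1$ and $\epsilon=1/(s-1)$,
$$\epsilon R_T(z)=(T-(1+\epsilon)z)^*(T-(1+\epsilon)z)-\epsilon^2I. \tag{2.1}$$
Thus one parameter covers both radii.

Put $q=(s-1)/(s+1)$, so that $s=(1+q)/(1-q)$. On $(-1,1)$ define
$$f_+(z)=\frac{1+z}{1-qz},\qquad f_-(z)=\frac{1+qz}{1-z}.$$
Both functions are increasing, and $f_+$ has range $(0,s+1)$. Direct calculation gives
$$f_+(-z)=\frac1{f_-(z)},\qquad\frac{f_+(z)}{f_-(z)}=\frac{1-z^2}{1-q^2z^2}\le1,\qquad(f_-+s-1)(s+1-f_+)=s^2. \tag{2.2}$$

The next lemma is a version of the structure theorems of Ando (1973) and Okubo & Ando (1975). We deduce it from Ando's theorem, which states that $r(X)\le1$ if and only if $\begin{bmatrix}I+W&X^*\\X&I-W\end{bmatrix}\ge0$ for some Hermitian $W$. By scaling, the block matrix can be taken positive definite when $r(X)<1$.

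**LEMMA 2.1** Suppose that $\rho(T)<1$ and $R_T(z)>0$ for all $|z|=1$. Then there is a Hermitian $Z$ with $\|Z\|<1$ such that
$$T^*f_-(Z)T<f_+(Z). \tag{2.3}$$

*Proof.* Let $D=(s+1)I+(s-1)T^*T$. By hypothesis, $r(2sD^{-1/2}TD^{-1/2})<1$. Ando's theorem and a congruence give a Hermitian $Y$ with
$$\begin{bmatrix}Y+(s-1)T^*T&sT^*\\sT&s+1-Y\end{bmatrix}>0.$$
Hence $Y<(s+1)I$ and
$$Y>T^*\big(s^2(s+1-Y)^{-1}-(s-1)\big)T\ge T^*YT.$$
Since $\rho(T)<1$, this implies $Y>0$. Take $Z=f_+^{-1}(Y)$ and use (2.2). □

### 2.2 *A normal form*

For a positive definite $S$ and a vector $x$, write
$$S_-=S,\qquad S_+=S+xx^*,\qquad\beta_{S,x}(a)=1+x^*(a+S)^{-1}x=\frac{\det(a+S_+)}{\det(a+S_-)}.$$
The spectral shift measure $\xi$ of $(S,x)$ is given by the averaging formula of Birman and Solomyak,
$$\int h\,d\xi=\int_0^1x^*h(S+\tau xx^*)x\,d\tau. \tag{2.4}$$
It is positive, has mass $\|x\|^2$ and has compact support in $(0,\infty)$. Differentiating $\log\det(a+S+\tau xx^*)$ in $\tau$ gives
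$$\log\beta_{S,x}(a)=\int\frac{d\xi(b)}{a+b},\qquad\arg\beta_{S,x}(-\mathrm iy)=\theta_\xi(y):=\int\frac{y\,d\xi(b)}{b^2+y^2}\quad(y>0).$$
This argument lies in $[0,\pi/2)$ and is at most $\|x\|^2/y$.

We will repeatedly use the identity
$$\frac1{a+b}=\frac2\pi\int_0^\infty\frac y{a^2+y^2}\,\frac y{b^2+y^2}\,dy\qquad(a,b>0). \tag{2.5}$$
Let $g(\theta)=\arctan(s\tan\theta)$ on $[0,\pi/2]$, and define
$$\alpha_{S,x}(a)=\exp\left(\frac2\pi\int_0^\infty g\big(\arg\beta_{S,x}(-\mathrm iy)\big)\frac{y\,dy}{a^2+y^2}\right),\qquad a>0. \tag{2.6}$$
For the numerical radius, $s=1$ and $\alpha_{S,x}=\beta_{S,x}$.

In suitable coordinates, the two weights in (2.3) are the values of this one function at two matrices that differ by $xx^*$.

**THEOREM 2.2 (NORMAL FORM)** Let $0<Z<I$ and let $x$ be cyclic for $Z$. There are positive definite matrices $\Phi$ and $S$ such that $\Phi x=x$, the vector $x$ is cyclic for $S$, and $\alpha=\alpha_{S,x}$ satisfies
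$$\Phi^{-1/2}f_\pm(Z)\Phi^{-1/2}=\alpha(S_\pm). \tag{2.7}$$
Moreover, $\alpha=\beta_{S',\sqrt s\,x}$ for some $S'>0$. The spectral shift measures $\xi$ of $(S,x)$ and $\eta$ of $(S',\sqrt s\,x)$ satisfy $\theta_\eta=g\circ\theta_\xi$.

*Proof.* Since $x$ is cyclic, the Lyapunov equation
$$(1-q)(Z\Xi+\Xi Z)=xx^* \tag{2.8}$$
has a unique solution $\Xi$, and $\Xi>0$. Set
$$\begin{aligned}K_+&=(I+Z)\Xi(I-qZ),&K_-&=(I+qZ)\Xi(I-Z),\\L_+&=(I+Z)\Xi(I+qZ),&L_-&=(I-qZ)\Xi(I-Z).\end{aligned} \tag{2.9}$$
Then
$$K_+-K_-=xx^*,\qquad L_+-L_-=sxx^*,\qquad K_+K_-=L_+L_-. \tag{2.10}$$
The matrices $f_\pm(Z)^{-1}K_\pm$ are positive definite. Hence $K_\pm$ are diagonalizable with positive eigenvalues, and $h(K_\pm)f_\pm(Z)$ is positive definite for every positive function $h$. The eigenvalues of $L_\pm$ are likewise positive.

Define, provisionally,
$$\alpha(a)=\frac{\det(a+L_+)}{\det(a+L_-)}=1+sx^*(a+L_-)^{-1}x,\qquad\varphi(a)=\frac1{\alpha(a)}=1-sx^*(a+L_+)^{-1}x.$$
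Consider the invertible matrices
$$E=f_+(Z)-I=(1+q)Z(I-qZ)^{-1},\qquad E'=I-f_-(Z)^{-1}=(1+q)Z(I+qZ)^{-1}.$$
By (2.8),
$$K_+E+EL_-=sxx^*,\qquad L_+E'+E'K_-=sxx^*.$$
If $w^*K_+=aw^*$, the first equation gives $w^*Ex=(\alpha(a)-1)w^*x$. If $K_-v=bv$ with $v\ne0$, the second gives $E'v=s(b+L_+)^{-1}x\,x^*v$. Therefore $x^*v\ne0$ and $x^*E'v=(1-\varphi(b))x^*v$. It follows that $x$ is cyclic for $K_-^*$ and that
$$f_+(Z)x=\alpha(K_+)x,\qquad x^*f_-(Z)^{-1}=x^*\varphi(K_-).$$

The positive definite matrices $\Phi_\pm=\varphi(K_\pm)f_\pm(Z)$ thus both fix $x$. The matrices $K_\pm\Phi_\pm$ are positive definite, so $K_-\Phi_+=K_+\Phi_+-xx^*$ is Hermitian. The difference $\Delta=\Phi_+-\Phi_-$ consequently satisfies $K_-\Delta=\Delta K_-^*$ and $\Delta x=0$. By cyclicity, $\Delta=0$. Put
$$\Phi=\Phi_\pm,\qquad S_\pm=\Phi^{-1/2}K_\pm\Phi^{1/2}. \tag{2.11}$$
These matrices are positive definite, $S_+-S_-=xx^*$, the vector $x$ is cyclic for $S=S_-$, and (2.7) holds.

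So far we have used only $|q|<1$. Replacing $(q,x)$ by $(-q,\sqrt s\,x)$ preserves $\Xi$ and interchanges $K_\pm$ with $L_\pm$. Hence $L_-$ and $L_+$ are similar to $S'$ and $S'+sxx^*$ for some $S'>0$, and $\alpha=\beta_{S',\sqrt s\,x}$.

It remains to identify $\alpha$ with (2.6). As $xx^*$ has rank one, there are polynomials $p_0,p_1$ such that
$$\det(K_+K_--a^2+\tau axx^*)=p_0(a^2)+\tau a\,p_1(a^2).$$
By (2.10), the left side is $\det(K_+-a)\det(K_-+a)$ for $\tau=1$, and $\det(L_+-a)\det(L_-+a)$ for $\tau=s$. In particular, $p_0$ and $p_1$ are real. At $a=\mathrm iy$, these two products are positive multiples of $\beta_{S,x}(-\mathrm iy)$ and $\alpha(-\mathrm iy)$ respectively. Thus $\tan\theta_\eta=s\tan\theta_\xi$, and (2.5) gives $\alpha=\alpha_{S,x}$. □

### 2.3 *A trace inequality*

Keep the notation of Theorem 2.2, including $\varphi=1/\alpha$. Since $\alpha=\beta_{S',\sqrt s\,x}$, the map $a\mapsto a\alpha(a)$ is an increasing bijection of $[0,\infty)$. We may therefore define an increasing convex function $F$ on $[0,\infty)$, and a constant $\kappa$, by
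$$F(0)=0,\qquad F'(a\alpha(a))=\varphi(a),\qquad\kappa=\int\Big(1+\frac{a\alpha'(a)}{\alpha(a)}\Big)d\xi(a). \tag{2.12}$$

The following inequality is related to the monotonicity of the sandwiched Rényi divergence, which corresponds formally to taking $\alpha$ to be a negative power. The use of a variational formula in its proof follows Frank & Lieb (2013).

**LEMMA 2.3** For every $G\ge0$,
$$\operatorname{tr}F\big(\alpha(S_+)(G+xx^*)\big)\le\operatorname{tr}F\big(\alpha(S_-)G\big)+\kappa.$$

*Proof.* We have $\varphi(a)=1-sx^*(a+S'+sxx^*)^{-1}x$. Let $-a_0<0$ be its largest pole. On $(-a_0,\infty)$ the function $\varphi$ is operator monotone and operator concave, with range $(-\infty,1)$. Let $\psi$ be its inverse. Let $F^\sharp$ be the primitive of $\psi(b)/b$ on $(0,1)$ that vanishes at $\varphi(0)$.

The quotient $\psi(b)/b$ is negative for $b<\varphi(0)$, and equals $a\alpha(a)$ at $b=\varphi(a)$ for $a\ge0$. Hence, for $p\ge0$,
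$$F(p)=\max_{0<b<1}\big(pb-F^\sharp(b)\big),$$
with the maximum attained at $b=F'(p)$. Von Neumann's trace inequality then gives, for $Y>0$ and $W\ge0$,
$$\operatorname{tr}F(YW)=\max_{0<H<Y}\Big(\operatorname{tr}HW-\operatorname{tr}F^\sharp(H^{1/2}Y^{-1}H^{1/2})\Big). \tag{2.13}$$

Let $H$ attain this maximum for $Y=\alpha(S_+)$ and $W=G+xx^*$. For $0\le\tau\le1$ put $S_\tau=S+\tau xx^*$. Operator monotonicity gives $H<\alpha(S_+)\le\alpha(S_\tau)$, so
$$\Theta(\tau)=\operatorname{tr}F^\sharp\big(H^{1/2}\varphi(S_\tau)H^{1/2}\big)$$
is well defined and smooth.

Write $C=\varphi(S_\tau)$ and $B=C^{1/2}HC^{1/2}$, and let $\mathcal D$ be the Fréchet derivative of $\varphi$ at $S_\tau$. In an eigenbasis of $S_\tau$, the map $\mathcal D$ is entrywise multiplication by a real symmetric matrix. It is therefore self-adjoint for the trace pairing and commutes with multiplication on either side by functions of $S_\tau$. Also,
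$$H^{1/2}(F^\sharp)'(H^{1/2}CH^{1/2})H^{1/2}=C^{-1/2}\psi(B)C^{-1/2}.$$
Consequently,
$$\Theta'(\tau)=\operatorname{tr}\big(C^{-1/2}\psi(B)C^{-1/2}\mathcal D[xx^*]\big)=x^*C^{-1/2}\mathcal D[\psi(B)]C^{-1/2}x.$$

Operator concavity gives $B=\varphi(\psi(B))\le C+\mathcal D[\psi(B)]-S_\tau\varphi'(S_\tau)$. Therefore
$$\Theta'(\tau)\ge x^*Hx-x^*\big(I+S_\tau\alpha'(S_\tau)\alpha(S_\tau)^{-1}\big)x.$$
Integrating and using (2.4), we obtain $\Theta(1)-\Theta(0)\ge x^*Hx-\kappa$. The left side of the asserted inequality is thus
$$\operatorname{tr}HG+x^*Hx-\Theta(1)\le\operatorname{tr}HG-\Theta(0)+\kappa.$$
Applying (2.13) with $Y=\alpha(S_-)$ completes the proof. □

### 2.4 *Singular values of an orbit*

We now sum Lemma 2.3 along an orbit. The result depends on $\xi$, and a convexity argument removes this dependence.

**THEOREM 2.4 (ORBIT BOUND)** Suppose that (2.3) holds for a Hermitian $Z$ with $\|Z\|<1$. For $\|x\|\le1$ put
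$$X=f_+(Z)^{1/2}\,[\,x,\ Tx,\ \dots,\ T^{k-1}x\,].$$
Then $\sum_{i=1}^d\sigma_i(X)^2\le k\,c(s,d/k)$ for $1\le d\le k$.

*Proof.* We first reduce to the setting of Theorem 2.2. Write $Z=Z_1-Z_2$ in terms of its positive and negative parts, and put $D=f_-(-Z_2)^{1/2}\le I$. By (2.2),
$$f_-(Z)=Df_-(Z_1)D,\qquad f_+(Z)\le Df_+(Z_1)D.$$
Replacing $(T,Z,x)$ by $(DTD^{-1},Z_1,Dx)$ therefore preserves the hypotheses and does not decrease $X^*X$. Since (2.3) is strict, perturbation and scaling then allow us to assume that $0<Z<I$ and that $x$ is a cyclic unit vector.

Apply Theorem 2.2 and put $\widetilde T=\Phi^{1/2}T\Phi^{-1/2}$, so that $\widetilde T^*\alpha(S_-)\widetilde T\le\alpha(S_+)$. Let
$$W_0=0,\qquad W_{j+1}=\widetilde TW_j\widetilde T^*+xx^*.$$
The matrix $\alpha(S_-)\widetilde TW_j\widetilde T^*$ has the same eigenvalues as $W_j^{1/2}\widetilde T^*\alpha(S_-)\widetilde TW_j^{1/2}$. Lemma 2.3 and the monotonicity of $F$ give
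$$\operatorname{tr}F(\alpha(S_+)W_{j+1})\le\operatorname{tr}F(\alpha(S_+)W_j)+\kappa.$$
The eigenvalues of $\alpha(S_+)W_k$ are the numbers $\sigma_i(X)^2$, so $\sum_iF(\sigma_i(X)^2)\le k\kappa$. Put $t=d/k$ and $m=k^{-1}\sum_{i\le d}\sigma_i(X)^2$. As $F$ is nonnegative and convex,
$$tF(m/t)\le\kappa. \tag{2.14}$$

For measures on $(0,\infty)$, write
$$\langle\mu,\eta\rangle=\iint\frac{d\mu(a)\,d\eta(b)}{a+b}=\frac2\pi\int_0^\infty\theta_\mu\theta_\eta\,dy.$$
Let $\nu$ be the uniform probability measure on $(0,1/t]$, and let $u=\log\alpha(1/t)$. Integration of (2.12) gives
$$F(a\alpha(a))=a+a\log\alpha(a)-\int_0^a\log\alpha.$$
Bounding $F$ below by its tangent at $\alpha(1/t)/t$, we obtain
$$tF(m/t)\ge me^{-u}+u-\langle\nu,\eta\rangle. \tag{2.15}$$

Next we evaluate $\kappa$. Define
$$\Gamma(\theta)=\int_0^\theta g,\qquad\mathcal E(\mu)=\frac2\pi\int_0^\infty\Gamma(\theta_\mu(y))\,dy.$$
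We use integration by parts, the relation $g\circ\theta_\xi=\theta_\eta$, formula (2.5) and the identity
$$-y\frac\partial{\partial y}\frac y{a^2+y^2}=\frac\partial{\partial a}\frac{ay}{a^2+y^2}.$$
The boundary terms vanish because $\Gamma(\theta_\xi(y))$ is bounded and is $O(y^{-2})$ at infinity. Thus
$$\mathcal E(\xi)=-\frac2\pi\int_0^\infty y\,\theta_\xi'\theta_\eta\,dy=\iint\frac{b\,d\xi(a)\,d\eta(b)}{(a+b)^2}.$$
Since $\alpha'(a)/\alpha(a)=-\int(a+b)^{-2}d\eta(b)$, it follows that
$$\kappa=1-\langle\xi,\eta\rangle+\mathcal E(\xi). \tag{2.16}$$

The function $\Gamma$ is convex on $[0,\pi/2]$ and $\Gamma'(\theta_\xi)=\theta_\eta$. Moreover, $\theta_\nu(y)=t\arctan(1/(ty))$ takes values in this interval. Hence $\mathcal E(\xi)+\langle\nu-\xi,\eta\rangle\le\mathcal E(\nu)$. Combining this with (2.14)–(2.16) gives
$$me^{-u}\le1-u+\mathcal E(\nu)\le e^{\mathcal E(\nu)-u}.$$
Finally, integration by parts and the substitution $y=t^{-1}\cot\omega$ give
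$$\mathcal E(\nu)=\frac2\pi\int_0^{\pi/2}g(t\omega)\cot\omega\,d\omega=\log c(s,t).$$
Therefore $m\le c(s,t)$. □

### 2.5 *The power bounds*

It remains to apply Theorem 2.4 to a matrix and to its adjoint.

**THEOREM 2.5 (POWER BOUNDS)** Let $A\in\mathbb C^{n\times n}$, $k\ge1$ and $t=\min\{1,\operatorname{rank}(A)/k\}$. Then
$$\|A^k\|\le2^t\,r(A)^k,$$
and, for every $\epsilon>0$,
$$\|A^k\|\le c\Big(\frac{\rho_\epsilon(A)}\epsilon,t\Big)(\rho_\epsilon(A)-\epsilon)^k\le\Big(1+\frac{t\rho_\epsilon(A)}\epsilon\Big)(\rho_\epsilon(A)-\epsilon)^k.$$

*Proof.* Assume that $A\ne0$. For the first assertion, choose $\gamma>r(A)$ and $s=1$. For the second, choose $\gamma>\rho_\epsilon(A)-\epsilon\ge\rho(A)$ and $s=1+\gamma/\epsilon$. In both cases $T=A/\gamma$ satisfies the hypotheses of Lemma 2.1. In the second case this follows from (2.1), with $\epsilon/\gamma$ in place of $\epsilon$, because the circle of radius $\gamma+\epsilon$ lies outside the $\epsilon$-pseudospectrum of $A$.

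By (2.2), inequality (2.3) is equivalent to
$$T=f_+(-Z)^{1/2}Vf_+(Z)^{1/2},\qquad\|V\|<1.$$
It therefore also holds for $(T^*,-Z)$.

Given unit vectors $x,y$, let $X$ and $X'$ be the matrices of Theorem 2.4 for $(T,Z,x)$ and $(T^*,-Z,y)$. Then
$$H=X'^*VX=(y^*T^{i+j+1}x)_{i,j=0}^{k-1}.$$
This matrix factors through $T$, so its rank is at most $d=tk$. Its antidiagonal sum is bounded in modulus by its trace norm. Horn's inequality for the singular values of a product and the Cauchy–Schwarz inequality give
$$k|y^*T^kx|\le\sum_{i=1}^d\sigma_i(H)\le\sum_{i=1}^d\sigma_i(X')\sigma_i(X)\le k\,c(s,t).$$
Thus $\|A^k\|\le c(s,t)\gamma^k$. Let $\gamma$ decrease to its lower limit and use (1.5). □

## 3. Sharpness of the bounds

Let $\mathcal A_1$ be the class of square matrices with $r(T)\le1$. For $s>1$, let $\mathcal A_s$ be the class with $\rho_\epsilon(T)\le1+\epsilon$, where $\epsilon=1/(s-1)$. Put
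$$M_s(n,k)=\sup\{\|T^k\|:T\in\mathcal A_s\cap\mathbb C^{n\times n}\}.$$
Theorem 2.5 gives $M_s(n,k)\le c(s,n/k)$ for $n\le k$.

The proof of Theorem 2.4 suggests that equality is approached when the spectral shift measure is uniform. We first reverse the normal form. We then realize such a measure with the bilateral shift, and finally compress to finite dimensions. Throughout this section $s$ is fixed.

### 3.1 *Reversing the normal form*

Call a triple $(N,Y_+,Y_-)$ of bounded, boundedly invertible positive operators *balanced* if
$$Y_\pm=N^{1/2}f_\pm(Z)N^{1/2}$$
for some Hermitian $Z$ with $\|Z\|<1$. This property is preserved by direct sums and by simultaneous invertible congruence. By (2.2), it is also preserved by $(N,Y_+,Y_-)\mapsto(N^{-1},Y_-^{-1},Y_+^{-1})$. The same identities show that $Y_+\le Y_-$ and that, for all vectors $v,w$,
$$2s|w^*Nv|\le v^*\big(Y_-+(s-1)N\big)v+w^*\big((s+1)N-Y_+\big)w. \tag{3.1}$$

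Define a continuous function $h:(0,1]\to(0,1]$ by $h(f_+(z)/f_-(z))=1/f_-(z)$ for $0\le z<1$. Given positive invertible $Y_+\le Y_-$, there is a unique $N$ for which the triple is balanced with $Z\ge0$, namely
$$\mathcal N(Y_+,Y_-)=Y_-^{1/2}\,h\big(Y_-^{-1/2}Y_+Y_-^{-1/2}\big)\,Y_-^{1/2}.$$
To see this, reduce by congruence to $Y_-=I$, where all the operators involved commute.

The resolvent formula for $\beta_{S,x}$ and definition (2.6) make sense for operators. Since $g(\theta)\le s\theta$, the integrand in (2.6) is at most $s\|x\|^2/(a^2+y^2)$. Thus, when the vectors remain bounded, pointwise convergence of the functions $\beta$ on the imaginary axis implies locally uniform convergence of the functions $\alpha$ on $(0,\infty)$.

**LEMMA 3.1** Let $S\ge\delta I$, with $\delta>0$, be a bounded operator on a separable Hilbert space. Let $x\ne0$ and $\alpha=\alpha_{S,x}$. Then $\alpha(S_+)\le\alpha(S_-)$, and $N=\mathcal N(\alpha(S_+),\alpha(S_-))$ satisfies $Nx=x$.

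*Proof.* First suppose that the space is $\mathbb C^n$ and that $x$ is cyclic. The unitary equivalence classes of such pairs $(S,x)$ form a convex open set $\mathcal P\subset\mathbb R^{2n}$. The coordinates are the ordered eigenvalues of $S$ and the moduli of the corresponding components of $x$. Let $\mathcal Q\subset\mathcal P$ be the open subset in which all eigenvalues are less than 1.

The construction in Theorem 2.2 is continuous and respects unitary equivalence. It defines a map $\mathcal Q\to\mathcal P$, $(Z,x)\mapsto(S,x)$. On its image the lemma holds, with $N=\Phi^{-1}$, and
$$f_\pm(Z)=N^{-1/2}\alpha(S_\pm)N^{-1/2}. \tag{3.2}$$
The map is therefore injective, and its image is open by invariance of domain.

To show that the image is closed, let $(S_j,x_j)$ be the image of $(Z_j,x_j)$, with representatives converging to $(S,x)\in\mathcal P$. By continuity, $\alpha(S_+)\le\alpha(S_-)$, $N_j\to N>0$ and $Nx=x$. By (3.2), $Z_j\to Z$ with $0\le Z<I$. By (2.9) and (2.11), $\Xi_j$ converges to an invertible, hence positive definite, matrix $\Xi$. Equations (2.8), (2.9) and (2.11) persist in the limit.

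If $Zv=0$, then (2.8) gives first $x^*v=0$ and then $Z\Xi v=0$. A nonzero kernel of $Z$ would therefore be invariant under $K_-$ and orthogonal to $x$. By (2.11), this contradicts the cyclicity of $x$ for $S$. Hence $Z>0$. If $Zv=zv$ with $v\ne0$, then $|x^*v|^2=2(1-q)z\,v^*\Xi v>0$, so $x$ is cyclic for $Z$. Thus $(Z,x)$ belongs to $\mathcal Q$ and maps to $(S,x)$. Since $\mathcal P$ is connected, the map is onto.

The lemma now follows whenever the cyclic subspace generated by $x$ is finite dimensional, because $S_+=S_-$ on its orthogonal complement.

In general, choose finite-rank orthogonal projections $\Pi_j\uparrow I$ that fix $x$, and apply this case to $\Pi_jS\Pi_j+\delta(I-\Pi_j)$. These operators converge strongly to $S$ and have spectra in $[\delta,\|S\|]$. The corresponding functions $\alpha_j$ converge locally uniformly to $\alpha$. Both conclusions pass to the limit by strong continuity of the functional calculus. □

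### 3.2 *A model based on the bilateral shift*

Identify $\ell^2(\mathbb Z)$ with $L^2(d\theta/2\pi)$ through $e_j\leftrightarrow e^{\mathrm ij\theta}$, and let $Ue_j=e_{j+1}$. We construct a norm in which a vector confined to a fraction $t$ of the frequencies is initially small.

**LEMMA 3.2** Let $0<t<1$ and $0<c_0<c(s,t)$. There are a balanced triple $(N,Y_+,Y_-)$ on $\ell^2(\mathbb Z)$ and a unit vector $v$ such that:

1. $U^*Y_-U=Y_+$, and $U^{-j}Y_-U^j\to I$ strongly as $j\to+\infty$;
2. as a function of $\theta$, the vector $v$ is smooth, even and supported in $(-\pi t,\pi t)$;
3. $v^*Nv<1/c_0$.

*Proof.* Let $x=t^{-1/2}\mathbf 1_{[-\pi t,\pi t]}$, which is a unit vector. Let $X$ be multiplication by $x$, and let $\Pi$ be the projection onto the closed span of $\{e_j:j\ge1\}$. For $\delta>0$ put $S=\delta+X\Pi X$. Then $U^*SU=S+xx^*$, and $U^{-j}SU^j\to\delta+X^2$ strongly.

For $a>0$ and $\lambda=a+\delta$, the regularized least squares identity gives
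$$x^*(\lambda+X\Pi X)^{-1}x=\min_{p=\Pi p}\big(\|p\|^2+\lambda^{-1}\|x+Xp\|^2\big).$$
Szegő's theorem states that $\inf_{p=\Pi p}\int w|1+p|^2=\exp\int\log w$ for bounded $w\ge1$, with both integrals taken against $d\theta/2\pi$. Applied to $w=1+x^2/\lambda$, it gives
$$\beta_{S,x}(a)=\Big(1+\frac1{t(a+\delta)}\Big)^t.$$
This formula extends analytically to $\operatorname{Re}a\ge0$. As $\delta\downarrow0$, we have $\arg\beta_{S,x}(-\mathrm iy)\to t\arctan(1/(ty))$. Dominated convergence in (2.6), followed by the substitution $y=t^{-1}\cot\omega$, yields
$$\alpha_{S,x}(\delta+1/t)\longrightarrow c(s,t).$$

Fix $\delta$ so that this value exceeds $c_0$. Let $(N_0,\alpha(S_+),\alpha(S_-))$ be the balanced triple given by Lemma 3.1. Apply the congruence by $D=\alpha(\delta+X^2)^{-1/2}$, which commutes with $U$. The resulting triple has property 1, and
$$x^*DN_0Dx=\frac1{\alpha(\delta+1/t)}<\frac1{c_0}.$$
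Take for $v$ a sufficiently close unit approximation to $x$ with property 2. □

### 3.3 *Compression to finite dimensions*

The model amplifies $v$ by a factor of about $\sqrt{c(s,t)}$ as it moves away from the origin. A reflected copy placed $k$ steps away supplies the same factor again. We join the copies by a slowly varying partition of unity, as in the IMS localization method for Schrödinger operators. The restriction on frequencies then confines the orbit to about $tk$ dimensions.

**THEOREM 3.3 (ASYMPTOTIC SHARPNESS)** For each fixed $s\ge1$,
$$\lim_{k\to\infty}\ \max_{1\le n\le k}\big|M_s(n,k)-c(s,n/k)\big|=0.$$
In particular, the largest value of $\|A^k\|$ over $n\times n$ matrices with $r(A)\le1$ tends to $2^t$ when $k\to\infty$ with $n\le k$ and $n/k\to t$.

*Proof.* Fix $t$ and $c_0$, and take the triple and the vector $v$ from Lemma 3.2. Let $Je_j=e_{-j}$. The triple
$$(N',Y'_+,Y'_-)=(JN^{-1}J,\ JY_-^{-1}J,\ JY_+^{-1}J)$$
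is balanced. It satisfies $U^*Y'_-U=Y'_+$, and $U^jY'_-U^{-j}\to I$ strongly as $j\to+\infty$. Since $Jv=v$,
$$v^*N'v\ge(v^*Nv)^{-1}>c_0. \tag{3.3}$$
On $\ell^2\oplus\ell^2$ put
$$\mathbf U=U\oplus U,\qquad\mathbf N=N\oplus U^kN'U^{-k},\qquad\mathbf Y_\pm=Y_\pm\oplus U^kY'_\pm U^{-k}.$$
This triple is balanced, and $\mathbf U^*\mathbf Y_-\mathbf U=\mathbf Y_+$. The three norms it defines are equivalent to the usual norm, uniformly in $k$.

*Compressions belong to $\mathcal A_s$.* Let $\mathcal S$ be any finite-dimensional subspace. Let $T$ be the compression of $\mathbf U$ to $\mathcal S$ by the $\mathbf Y_-$-orthogonal projection. For $w\in\mathcal S$,
$$\|Tw\|_{\mathbf Y_-}\le\|w\|_{\mathbf Y_+}\le\|w\|_{\mathbf Y_-}. \tag{3.4}$$
Represent $T$ in an $\mathbf N$-orthonormal basis. Applying (3.1) to $\tau Tw$ and $w$, and using (3.4), gives $R_{\tau T}(z)\ge0$ for $0<\tau\le1$ and $|z|=1$.

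If $s=1$, this says that $r(T)\le1$. If $s>1$, then (2.1) gives $\sigma_{\min}(T-\zeta)\ge\epsilon/\tau$ whenever $|\zeta|=(1+\epsilon)/\tau$, so $\rho_\epsilon(T)\le1+\epsilon$. In either case $T\in\mathcal A_s$.

*Choice of the subspace.* Let $m=\lceil\sqrt k\,\rceil$ and $P=k+2m+1$, and denote the Fourier coefficients of $v$ by $v_i$. For $0\le j\le k$ define $b_j\in\ell^2$ by
$$(b_j)_i=\sum_{l\in\mathbb Z}v_{i-j+lP}\quad(-m\le i\le k+m),\qquad(b_j)_i=0\quad\text{otherwise}.$$
Since $v$ is smooth,
$$\|b_j-U^jv\|\le2\sum_{|i|>m}|v_i|=O(k^{-2}). \tag{3.5}$$
The discrete Fourier transform of $b_j$ on this window consists of the values of $e^{\mathrm ij\theta}v(\theta)$ at the multiples of $2\pi/P$. At most $tP+1$ of these points lie in $(-\pi t,\pi t)$. Hence the $b_j$ span a space of dimension at most $tk+O(\sqrt k)$.

Fix an integer $\ell\ge1$, and put $i_0=\lfloor k/2\rfloor$. Let $\omega_i=0$ for $i\le i_0$ and $\omega_i=\pi/2$ for $i\ge i_0+\ell$, with linear interpolation in between. Define an isometry $V:\ell^2\to\ell^2\oplus\ell^2$ by
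$$Ve_i=(\cos\omega_i\,e_i,\ \sin\omega_i\,e_i).$$
Take $\mathcal S=\operatorname{span}\{Vb_0,\dots,Vb_k\}$.

*The vectors $Vb_j$ form an approximate orbit.* In what follows, $C$ denotes constants independent of $k$ and $\ell$, and $o(1)$ refers to $k\to\infty$ with $\ell$ fixed. Put
$$E=V^*\mathbf Y_-(\mathbf UV-VU).$$
We have $Ee_i=0$ unless $i_0\le i<i_0+\ell$. For these $\ell$ indices, both $i$ and $k-i$ tend to infinity. The strong limits above therefore give
$$\|Y_-e_{i+1}-e_{i+1}\|\to0,\qquad\|U^kY'_-U^{-k}e_{i+1}-e_{i+1}\|\to0.$$
It follows that $\|Ee_i\|\to1-\cos(\pi/2\ell)\le\pi^2/(8\ell^2)$, and hence
$$\sum_{j=0}^{k-1}\|EU^jv\|\le\Big(\sum_i|v_i|\Big)\sum_i\|Ee_i\|\le\frac C\ell+o(1).$$

Because $\mathcal S$ lies in the range of $V$, the definition of $T$ and (3.5) give
$$\|TVb_j-Vb_{j+1}\|_{\mathbf Y_-}\le C\|V^*\mathbf Y_-(\mathbf UVb_j-Vb_{j+1})\|\le C\|EU^jv\|+O(k^{-2}).$$
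By (3.4), $T$ is a contraction in the $\mathbf Y_-$-norm. Summing the errors gives
$$\|T^kVb_0-Vb_k\|_{\mathbf N}\le C/\ell+o(1).$$
Also $\|Vb_0\|_{\mathbf N}^2\to v^*Nv<1/c_0$, while $\|Vb_k\|_{\mathbf N}^2\to v^*N'v>c_0$ by (3.3). Choosing $\ell$ large, we conclude that $\|T^k\|_{\mathbf N}>c_0$ for all sufficiently large $k$.

*Conclusion.* Adding a zero diagonal block preserves membership of $\mathcal A_s$. Suppose that $k\to\infty$ and $n/k\to t'\in(0,1]$. The construction gives $\liminf M_s(n,k)\ge c(s,t)$ for every $t<t'$, and hence for $t=t'$ by continuity. If $t'=0$, the same conclusion follows by taking $T=I$. Theorem 2.5 supplies the reverse inequality, and compactness of $[0,1]$ makes the convergence uniform. □

## 4. Continuous time

Let $a_\epsilon(A)$ be the $\epsilon$-pseudospectral abscissa, the largest real part of a point in the $\epsilon$-pseudospectrum. Theorem 2.5 has the following limiting form, for which we make no claim of sharpness.

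**COROLLARY 4.1** For $A\in\mathbb C^{n\times n}$ and $\epsilon,\tau>0$,
$$\|e^{\tau A}\|\le\exp\left(\frac2\pi\int_0^{\pi/2}\arctan\Big(\frac{n\omega}{\epsilon\tau}\Big)\cot\omega\,d\omega\right)e^{\tau(a_\epsilon(A)-\epsilon)}\le\Big(1+\frac n{\epsilon\tau}\Big)e^{\tau(a_\epsilon(A)-\epsilon)}.$$

*Proof.* For $k\ge n$ put $h=\tau/k$. The $h\epsilon$-pseudospectrum of $I+hA$ is the image of the $\epsilon$-pseudospectrum of $A$ under $z\mapsto1+hz$. Hence $\rho_{h\epsilon}(I+hA)=1+ha_\epsilon(A)+O(h^2)$. Apply Theorem 2.5 to $I+hA$, with $s=\rho_{h\epsilon}(I+hA)/(h\epsilon)$ and $t=n/k$. As $k\to\infty$, we have $t\to0$ and $st\to n/(\epsilon\tau)$. Dominated convergence in (1.4), together with (1.5), gives both inequalities. □

## REFERENCES

ANDO, T. (1973) Structure of operators with numerical radius one. *Acta Sci. Math. (Szeged)*, **34**, 11–15.

CALDWELL, T., GREENBAUM, A. & LI, K. (2018) Some extensions of the Crouzeix–Palencia result. *SIAM J. Matrix Anal. Appl.*, **39**, 769–780.

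CRABB, M. J. (1971) The powers of an operator of numerical radius one. *Mich. Math. J.*, **18**, 253–256.

FRANK, R. L. & LIEB, E. H. (2013) Monotonicity of a relative Rényi entropy. *J. Math. Phys.*, **54**, 122201.

HARTZ, M. & DE VRIES, J. (2026) Complete functional calculus bounds for $\rho$-contractions. arXiv:2607.13794.

HNĚTYNKOVÁ, I. & TICHÝ, P. (2018) Characterization of half-radial matrices. *Linear Algebra Appl.*, **559**, 227–243.

LEVEQUE, R. J. & TREFETHEN, L. N. (1984) On the resolvent condition in the Kreiss matrix theorem. *BIT*, **24**, 584–591.

MENGI, E. & OVERTON, M. L. (2005) Algorithms for the computation of the pseudospectral radius and the numerical radius of a matrix. *IMA J. Numer. Anal.*, **25**, 648–669.

NGUYEN-CUNG, T. & NGUYEN, B. T. (2026) Inertia-sensitive Kreiss bounds for $J$-selfadjoint matrices. arXiv:2608.29823.

OKUBO, K. & ANDO, T. (1975) Constants related to operators of class $C_\rho$. *Manuscripta Math.*, **16**, 385–394.

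PEARCY, C. (1966) An elementary proof of the power inequality for the numerical radius. *Mich. Math. J.*, **13**, 289–291.

SPIJKER, M. N. (1991) On a conjecture by LeVeque and Trefethen related to the Kreiss matrix theorem. *BIT*, **31**, 551–555.

SZ.-NAGY, B. & FOIAŞ, C. (1970) *Harmonic Analysis of Operators on Hilbert Space*. Amsterdam: North-Holland.
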